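# ShapeStream for Optimal, Drift-Free Structure from Motion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately camera locations can be recovered from noisy pairwise directions on a general viewing graph. Suppose the network is parallel rigid in a quantitative sense and its edges have effective resistance at most $c/\log n$. We give a nearly linear time algorithm whose error in the relative position of any two cameras is of the order of the noise level times the square root of their effective resistance. It needs no initial guess and tolerates any fixed fraction of uniformly random outliers. A matching lower bound holds on every such graph with comparable edge lengths. For cameras spread over a square region, each matched with logarithmically many nearby cameras, the error does not grow with the size of the scene. On such networks ShapeFit can have error proportional to the diameter of the scene, and maximum likelihood also misses the optimal rate.

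## 1 Introduction

A global structure-from-motion (SfM) pipeline (i) matches features between images, (ii) estimates relative poses, (iii) assembles these into one orientation and one location per camera, and (iv) refines the result by maximum likelihood. Once orientations are known, stage (iii) sees the direction between each matched pair of cameras, but not their distance. Goldstein, Hand, Lee, Voroninski and Soatto [1] showed that the convex program ShapeFit solves this *location recovery* problem quickly and robustly. They suggested using it in real time, with orientations supplied by inertial sensors.

The guarantee behind ShapeFit concerns noiseless inliers on an Erdős–Rényi graph, where distant cameras are as likely to be matched as close ones. In a large scene every direction is noisy, and only nearby cameras are matched. Scale must then pass from one neighborhood to the next through ratios of noisy quantities. The errors can accumulate into a deformation of the whole reconstruction, known as *drift*. We ask how much drift is forced by the data. If the scene extends in two dimensions and the measurement errors are unbiased, the answer is none.

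### 1.1 Related work and contributions

Exact recovery from corrupted directions was proved for ShapeFit in [2], and for the LUD program [3] in [4]. More recent methods use triangles to detect or repair corrupted directions [5,6]. All of these exact recovery guarantees concern noiseless inliers. For noisy directions, [7,8] give perturbation bounds governed by the smallest nontrivial eigenvalue of a Laplacian-type matrix, which tends to zero as a spatial network grows. Efficient estimators are known for a single unknown location [9]. In practice, drift is reduced by bringing in additional image features [10].

When full displacement vectors are measured, the problem is linear. Barooah and Hespanha [11] studied how the resulting least-squares variance, which is an effective resistance, grows with distance. To our knowledge, no comparable guarantee was known for directions.

Our algorithm is a spectral method, as is [12]. It is a power iteration that uses fresh samples in each round, a device from streaming PCA [13,14]. From [14] we take the idea of analyzing the product of the update operators rather than the iterates. Those papers bound a total error for independent samples, whereas we need the error of each pair of cameras when a fixed graph is sampled without replacement. We control edge sampling through resistances as in [15]. Bias caused by many nuisance parameters goes back to Neyman and Scott [16], and has been studied in geometric vision [17]. Our analysis of maximum likelihood adapts Box's second-order bias calculation [18].

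**Summary of contributions.** We introduce the algorithm ShapeStream (Sect. 2), and prove that it attains the effective resistance rate and that this rate is optimal. We deduce that two-dimensional networks can be reconstructed without drift, down to a constant multiple of the connectivity threshold. We also prove that ShapeFit and maximum likelihood do not attain this rate (Sect. 3).

### 1.2 Problem formulation

Let $G=([n],E)$ be a connected simple graph with $m$ edges. Let $\tau_1,\dots,\tau_n\in\mathbb R^3$ be the true locations, with adjacent cameras distinct. For $x\in(\mathbb R^3)^n$ write $x_{ij}=x_i-x_j$, and $x_e=x_{ij}$ for an oriented edge $e=ij$. Put
$$u_e=\tau_e/|\tau_e|,\qquad P_e=I-u_eu_e^{\top}.$$
Let $R_{ij}$ be the effective resistance between $i$ and $j$ when each edge is a unit resistor, and let $\rho=\max_{e\in E}R_e$.

Observations on different edges are independent and follow one of two models. Their laws are unknown to the algorithm.

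**(A)** Each edge carries one unit vector $v_e$. Its law is invariant under rotations about $u_e$, and its angle to $u_e$ has the same law on all edges. Put $M_e=I-v_ev_e^\top$. This includes the *synthetic model* of [1], where $v_e$ is uniform on the sphere with probability $q$ and is otherwise a normalized Gaussian perturbation of $u_e$.

**(B)** Each edge carries two independent unit vectors $v_e,v'_e$, computed for instance from two halves of the feature matches. The mean of each is a positive multiple of $u_e$. Their laws are otherwise arbitrary and may vary with $e$. Put $M_ex=v_e\times(x\times v'_e)$.

In both models $\mathbb Ev_e=\omega_eu_e$ for a scalar $\omega_e$. Let $\sigma\in[n^{-10},1]$ be an upper bound on the root mean square sine of the angular error of each observation. Direct computation gives
$$\|M_e\|\le1,\qquad \mathbb EM_e=sI+\kappa_eP_e,\qquad \mathbb E|M_eu_e|^2\le\sigma^2. \tag{1}$$
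In (A), $s$ is the mean squared sine and $\kappa_e=1-3s/2$. We assume this is positive, as it is in the synthetic model for every $q<1$. In (B), $s=0$ and $\kappa_e=|\mathbb Ev_e|\,|\mathbb Ev'_e|$. Thus $0\le s\le2/3$ and $0<\kappa_e\le1-s$.

For $0<\gamma\le1$, call the network **$\gamma$-rigid** if all edges have length at most $1$ and
$$\sum_e\kappa_e|P_eh_e|^2\ge\gamma\min_{\beta\in\mathbb R}\sum_e|h_e-\beta\tau_e|^2\quad\text{for all }h, \tag{2}$$
$$\sum_e\omega_e|\tau_e|\ge\gamma m. \tag{3}$$
Inequality (2) holds for some $\gamma>0$ exactly when the network is parallel rigid. It compares edge vectors with edge vectors, so it does not require $G$ to be an expander. Inequality (3) says that the observations correlate with the true edge vectors.

We also use the worst-camera error after the best translation and scaling,
$$\Delta(t)=\inf_{\alpha>0,\ w\in\mathbb R^3}\ \max_i|\alpha t_i+w-\tau_i|.$$

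### 1.3 Theoretical guarantees and practical implications

The letters $c,C$ denote positive constants that may change between occurrences. They are absolute unless stated otherwise.

**Theorem 1.** *Suppose the network is $\gamma$-rigid and $\rho\le c\gamma^4/\log n$. Given the graph, the observations and $\gamma$, ShapeStream solves $O(\gamma^{-1}\log n)$ graph Laplacian systems and returns $\hat t$ with the following property. There are an event $\Omega$ of probability at least $0.99$ and a random scale $\alpha>0$ such that, for all $i,j\in[n]$,*
$$\mathbb E\big[\mathbf 1_\Omega\,|\alpha\hat t_{ij}-\tau_{ij}|^2\big]\le C\gamma^{-4}\sigma^2R_{ij}. \tag{4}$$

One scale serves all pairs. For constant $\gamma$, directions are therefore as informative as full displacement vectors. No triangles are needed, so the theorem also applies to rigid bipartite graphs of cameras and scene points.

The rate is optimal graph by graph and pair by pair, up to factors depending on $\gamma$ and the shortest edge.

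**Theorem 2.** *Fix any $G$, any $\tau$ with edge lengths at least $\lambda$, and any $i\neq j$. Let each edge carry one or two independent observations with the von Mises–Fisher density proportional to $\exp(2\langle v,u_e\rangle/\sigma^2)$. There is a configuration $\tau'$, with $|\tau'_e-\tau_e|\le\lambda\sigma\sqrt\rho/8$ on all edges, such that for every estimator $\hat t$, under one of $\tilde\tau\in\{\tau,\tau'\}$,*
$$\inf_{\alpha>0}|\alpha\hat t_{ij}-\tilde\tau_{ij}|\ge\tfrac1{32}\min\big\{\lambda\sigma\sqrt{R_{ij}},\,|\tau_{ij}|\big\}$$
*with probability at least $3/8$.*

We now specialize to large scenes. Divide the slab $[0,L]^2\times[0,1]$, for an integer $L\ge6$, into $L^2$ unit cubes called *cells*. The distance between two cells is the sup-norm distance between their indices. Call a network an **$(L,N)$-survey** if, for a constant $\Lambda$:

- each cell contains between $N$ and $\Lambda N$ cameras, at arbitrary positions;
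- cameras whose cells are at distance $2$, $3$ or $4$ are adjacent;
- cameras whose cells are at distance greater than $\Lambda$ are not adjacent.

Other pairs may or may not be adjacent, and the cameras may be coplanar.

**Theorem 3.** *Consider an $(L,N)$-survey with $\kappa_e,\omega_e\ge c_0>0$ on all edges. The following hold with constants depending only on $\Lambda$ and $c_0$.*

*(a) If $N\ge C\log n$, then (4) holds with right side $C\sigma^2/N$ for all pairs.*

*(b) If $N\ge C\log^2n$, a median of $O(\log n)$ runs on disjoint edge sets satisfies $\Delta(\hat t)\le C\sigma\sqrt{\log n/N}$ with probability at least $1-1/n$.*

The bound in (a) does not involve $L$. It has the same order as the error of locating one camera from $N$ neighbors at unit distance whose positions are known exactly. A random geometric graph of radius $8$ in the slab is a survey with high probability once its average degree exceeds $C\log n$. This is within a constant factor of the degree needed for connectivity.

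So far outliers contribute to $\sigma$. With slightly more edges, this contribution can be removed.

**Theorem 4.** *In model (A), let $v_e$ be uniform with probability $q<1$, and otherwise lie within a known distance $\delta$ of $u_e$. Suppose the network is $\gamma$-rigid, all edges have length at least $\gamma$, and $\rho\le c\gamma^C/\log^3n$. Then the method of Sect. 2.2 satisfies (4), on an event of probability at least $0.98$, with right side*
$$C\gamma^{-C}\max\{\delta,n^{-10}\}^2R_{ij}.$$
*If $\delta=0$, then with probability at least $0.98$ it identifies the outliers exactly, and the remaining directions determine $\tau$ up to translation and scale.*

Unlike [1,2], we do not allow adversarial outliers. In the presence of noise they make drift unavoidable: an adversary who controls a fraction $\varepsilon$ of the edges of a survey can force an error of order $\varepsilon\sigma L$ on every estimator (Appendix B).

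### 1.4 Proof outline of Theorem 1

Complete proofs are in the Appendix. The output is a product of random linear maps applied to a starting point. An error such as $\alpha\hat t_{ij}-\tau_{ij}$ is, up to scale, a linear functional of the output that vanishes on $\tau$. We pull this functional back through the rounds in reverse order. Because each round uses fresh edges, its value on $\tau$ is an exact martingale, so no bias accumulates. By (2), the rest of the functional contracts geometrically. Its squared norm starts at no more than $R_{ij}$, and this bounds the variance of the martingale.

## 2 Numerical Approach

### 2.1 The iteration

The ADMM solver of [1] alternates an edgewise update with a least-squares fit of locations to edge vectors. We keep the least-squares step. We replace the edgewise update by a linear one, and use each observation only once.

Let $K=\lceil44\gamma^{-1}\log n\rceil$ and
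$$\pi_k=\frac1{4K}+\frac\gamma{16}\Big(1-\frac\gamma4\Big)^{K-k}\quad(1\le k\le K),\qquad \pi_0=1-\sum_{k\ge1}\pi_k\ge\frac12 .$$
Independently put each edge into one of the batches $E_0,\dots,E_K$, choosing $E_k$ with probability $\pi_k$. Write
$$E_{\le k}=E_0\cup\dots\cup E_k,\qquad \Pi_k=\pi_0+\dots+\pi_k,\qquad p_k=\pi_k/\Pi_k.$$
ShapeStream computes
$$t^0=\arg\min_t\sum_{e\in E}\big|t_e-\mathbf 1_{e\in E_0}v_e\big|^2,$$
$$t^k=\arg\min_t\sum_{e\in E_{\le k}}\Big|t_e-t_e^{k-1}+\frac{\mathbf 1_{e\in E_k}}{p_k}M_et_e^{k-1}\Big|^2\qquad(1\le k\le K), \tag{5}$$
subject to $\sum_it_i=0$, and returns $\hat t=t^K$. Fitting over $E_{\le k}$ turns the unknown term $sI$ in (1) into a global rescaling on average, so the noise level never has to be estimated.

Each step is a scalar graph Laplacian system with three right-hand sides. Such a system can be solved to relative precision $\epsilon$ in time $m\,\mathrm{polylog}(n)\log(1/\epsilon)$ [19]. On $\Omega$, each step has operator norm $O(K)$ in the norm of Appendix A, so precision $(CK)^{-CK}$ suffices. The total arithmetic cost is $\gamma^{-2}m\,\mathrm{polylog}(n)$.

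### 2.2 Removing outliers

ShapeKick [1] tightens its penalty in stages. We tighten an acceptance gate in stages. Discarding the observations that are far from a current estimate $w_e$ of $u_e$ would bias the remaining outliers towards $w_e$. We cancel this bias by giving negative weight to a surrounding ring. For $r\le1/2$, put
$$\phi_e(v)=\mathbf 1_{|v-w_e|\le r}-\vartheta_r\mathbf 1_{r<|v-w_e|\le2r},\qquad M_ex=\phi_e(v_e)\,w_e\times(x\times v_e), \tag{6}$$
where $\vartheta_r$ is chosen so that $\int_{S^2}\phi_e(v)\,v\,dv=0$. The cap and the ring have normalized areas $r^2/4$ and $3r^2/4$, and $\langle v,w_e\rangle\ge1/2$ on both. Hence $0<\vartheta_r<1$.

Each stage runs (5) on $O(\log n)$ fresh groups of edges. It then takes $w_e$ to be the normalized coordinatewise median of the resulting directions. The first stage is ungated, and later stages use (6) with $r$ squared each time, until $r$ reaches $2\delta$. A last run uses half of all the edges. The parameters are given in Appendix D.

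## 3 Comparison with ShapeFit and Maximum Likelihood

### 3.1 Setup

The comparison in this section is by proof, and we report no experiments. ShapeFit minimizes
$$F(t)=\sum_e|P_{v_e^\perp}t_e|\quad\text{subject to}\quad\Gamma(t):=\sum_e\langle v_e,t_e\rangle=1,\qquad\sum_it_i=0,$$
where $P_{v^\perp}=I-vv^\top$. Under von Mises–Fisher noise, maximum likelihood maximizes $\sum_e\langle v_e,t_e/|t_e|\rangle$. This is equivalent to the chordal least-squares problem of 1dSfM [20].

The *lattice survey* has $N$ cameras at the center of each cell. Two cameras are adjacent when their horizontal displacement lies in
$$Y=\{y\in\mathbb Z^2:2\le|y|_\infty\le4\}\cup\{\pm(5,0)\}.$$

### 3.2 Summary and analysis

**Theorem 5.** *Consider the lattice survey with $L\ge C$ and $N\ge C\log n$. Each of the following holds with probability at least $0.9$, for constants $c,C,\delta_0>0$ depending only on the noise parameters.*

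*(a) Let the directions follow the synthetic model with any fixed positive noise level. Let the outlier probability be any fixed $q\in(0,1)$ on edges parallel to the first axis, and $0$ elsewhere. Then every minimizer of ShapeFit has $\Delta(t)\ge cL$.*

*(b) Let the directions be von Mises–Fisher with any fixed concentration, and let $t$ be any stationary point of the likelihood. Either every positive multiple of $t$ misses some edge vector by more than $\delta_0$, or $\Delta(t)\ge cL/N$.*

Part (a) also holds, with the same proof, if each edge carries two independent directions that ShapeFit treats as parallel edges. This is an instance of model (B). Part (b) is an instance of model (A).

Take $N$ to be a large multiple of $\log^2L$ and let $L\to\infty$. By Theorem 3(b), our worst-camera error tends to zero in both settings. The error of ShapeFit is proportional to the diameter of the scene. Maximum likelihood either makes a local error of constant size or drifts by order $L/\log^2L$.

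The two failures have different causes. ShapeFit charges more for noisy edges when they are long, so it shrinks them. The likelihood has the correct population maximizer, but fitting each camera to its own noise leaves a distortion of order $1/N$, and this distortion adds up across the scene.

## 4 Conclusion

On rigid networks with logarithmic redundancy, effective resistance determines the accuracy of location recovery from directions, and this accuracy is attainable in nearly linear time. With known orientations and unbiased errors, the drift of a two-dimensional reconstruction can be removed by changing the estimator.

We have not optimized the dependence on $\gamma$. Our guarantees do not cover graphs of bounded degree, long thin trajectories, or correlated errors inherited from estimated orientations.

## Appendix A: Proof of Theorem 1

Give the space of configurations modulo translation the inner product $\langle x,y\rangle=\sum_e\langle x_e,y_e\rangle$, with norm $\|\cdot\|$. Let $D_{ij}x=x_{ij}$. Then
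$$\sum_eD_e^*D_e=I,\qquad D_{ij}D_{ij}^*=R_{ij}I_3 .$$
Taking traces gives $\sum_eR_e=n-1$. Degrees are at most $n-1$, so $R_e\ge1/(n-1)$. Hence $m\rho^2\ge1$.

**Lemma 1.** *Let $X_e$ be independent random $3\times3$ matrices with $\|X_e\|\le1$ and $\mathbb E\|X_e\|^2\le p$. For $0<\epsilon\le1$,*
$$\mathbb P\Big(\Big\|\sum_eD_e^*(X_e-\mathbb EX_e)D_e\Big\|>\epsilon p\Big)\le6n\,e^{-\epsilon^2p/(4\rho)}.$$

*Proof.* The matrix Bernstein inequality [21, Theorem 1.6] concerns independent centered $d\times d$ matrices $Z_e$ with $\|Z_e\|\le B$ and $\|\sum\mathbb EZ_eZ_e^*\|,\|\sum\mathbb EZ_e^*Z_e\|\le V$. It states that
$$\mathbb P\Big(\Big\|\sum Z_e\Big\|\ge x\Big)\le2d\exp\Big(-\frac{x^2}{2V+2Bx/3}\Big).$$
Here $d\le3n$, $B=2\rho$ and $V=\rho p$. ∎

**Subsampling.** Suppose each edge is kept independently with probability $p\ge C\gamma^{-2}\rho\log n$. Apply Lemma 1 with $\epsilon=\gamma/4$ to the indicator of being kept, multiplied by $I$ and by $\kappa_eP_e$. With probability at least $1-n^{-3}$, the subgraph satisfies (2) with $\gamma/2$, and its resistances are at most $2R_{ij}/p$.

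For use in Appendix D, we prove Theorem 1 with the middle condition of (1) relaxed to
$$\mathbb EM_e=sI+Q_e,\qquad Q_eu_e=0,\qquad\|Q_e-\kappa_eP_e\|\le\epsilon:=c_1\gamma^2. \tag{7}$$
Here $c_1$ is a small absolute constant, and the constant $c$ in the theorem is chosen small after $c_1$.

**Step 1: the good event.** Put $\mu=1-s\ge1/3$ and
$$H=\sum_e\kappa_eD_e^*P_eD_e,\qquad S_k=\sum_{e\in E_{\le k}}D_e^*D_e,\qquad H_k=\sum_{e\in E_{\le k}}D_e^*Q_eD_e.$$
Then $H\tau=H_k\tau=0$. By (2), $\gamma I\preceq H\preceq\mu I$ on $\tau^\perp$. Let $\mathcal G_k$ be the event
$$\|S_k/\Pi_k-I\|\le\epsilon,\qquad\|H_k/\Pi_k-H\|\le2\epsilon.$$
The hypothesis on $\rho$ implies $K\le n$. By Lemma 1 and a union bound, $\mathcal G=\bigcap_{k=1}^K\mathcal G_k$ has probability at least $0.999$. On $\mathcal G_k$,
$$\|S_k^{-1}\|\le4,\qquad\|H_k^*S_k^{-1}-H\|=\|(H_k^*-HS_k)S_k^{-1}\|\le6\epsilon.$$
On the same event, the normal equations of (5) give $t^k=T_kt^{k-1}$, where
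$$T_k=I-p_k^{-1}S_k^{-1}\sum_{e\in E_k}D_e^*M_eD_e.$$

**Step 2: the reverse process.** Let $\bar\tau=\tau/\|\tau\|$ and fix a deterministic vector $z_K$. Given $z_k$, write $z_k=\beta_k\bar\tau+x_k$ with $x_k\perp\tau$, and define
$$z_{k-1}=\begin{cases}\mu^{-1}T_k^*z_k&\text{on }\mathcal G_k,\\ \beta_k\bar\tau&\text{otherwise.}\end{cases}$$
Then
$$\langle z_K,t^K\rangle=\mu^K\langle z_0,t^0\rangle\quad\text{on }\mathcal G. \tag{8}$$

Let $\mathcal F_k$ be generated by $E_{k+1},\dots,E_K$ and the observations on these edges. The objects $z_k$, $E_{\le k}$ and $\mathcal G_k$ are $\mathcal F_k$-measurable. Given $\mathcal F_k$, each edge of $E_{\le k}$ lies in $E_k$ independently with probability $p_k$. The observations on $E_{\le k}$ are independent of these choices and have their original laws. Thus, on $\mathcal G_k$,
$$\mathbb E[z_{k-1}\mid\mathcal F_k]=\mu^{-1}\big(z_k-(sS_k+H_k^*)S_k^{-1}z_k\big)=z_k-\mu^{-1}H_k^*S_k^{-1}z_k.$$
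The range of $H_k^*$ is orthogonal to $\tau$. Hence $\beta_K,\beta_{K-1},\dots,\beta_0$ is a martingale, and
$$\|\mathbb E[x_{k-1}\mid\mathcal F_k]\|\le(1-\gamma)\|x_k\|+18\epsilon\|z_k\|.$$

On $\mathcal G_k$ put $\psi=S_k^{-1}z_k$, so that $\|\psi\|\le4\|z_k\|$. The random part of $T_k^*z_k$ is a sum of the conditionally independent terms $-p_k^{-1}\mathbf 1_{e\in E_k}D_e^*M_e^\top\psi_e$. Each has second moment at most $\rho|\psi_e|^2/\pi_k$. By (1), its component along $\bar\tau$ has second moment at most $\nu|\psi_e|^2/\pi_k$, where $\nu=\sigma^2/\|\tau\|^2$.

Let $a_k=\mathbb E\beta_k^2$ and $b_k=\mathbb E\|x_k\|^2$. Using $((1-\gamma)x+y)^2\le(1-\gamma)x^2+y^2/\gamma$, we obtain
$$0\le a_{k-1}-a_k\le\frac{C\nu}{\pi_k}(a_k+b_k),\qquad b_{k-1}\le(1-\gamma)b_k+\eta(a_k+b_k), \tag{9}$$
where $\eta=C(\epsilon^2/\gamma+\rho K)$. The choice of $c_1$ and $c$ makes $\eta/\gamma^3$ as small a constant as we wish.

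**Step 3: solving the recursion.** Since $a_k\le a_0$ and $\eta\le\gamma/2$,
$$b_k\le(1-\gamma/2)^{K-k}b_K+2\eta a_0/\gamma. \tag{10}$$
The batch sizes satisfy
$$\sum_{k\ge1}\frac1{\pi_k}\le4K^2,\qquad\sum_{k\ge1}\frac{(1-\gamma/2)^{K-k}}{\pi_k}\le\frac{16}\gamma\sum_{j\ge0}(1-\gamma/4)^j=\frac{64}{\gamma^2}.$$
Summing the first inequality in (9) therefore gives
$$a_0-a_K\le C\nu K^2a_0+C\nu\gamma^{-2}b_K. \tag{11}$$
By (3) and Cauchy–Schwarz, $\gamma^2m\le\|\tau\|^2\le m$. Hence $\nu K^2\le(\rho K/\gamma)^2$, which is as small a constant as we wish. Also $(1-\gamma/2)^K\le n^{-22}\le\nu$.

**Step 4: the scale.** We have $t^0=\sum_{e\in E_0}D_e^*v_e$, so $\|t^0\|\le\sqrt m$. The variable $\langle t^0,\tau\rangle$ has mean at least $\gamma m/2$ and variance at most $m$.

Take $z_K=\bar\tau$. By (10) and (11), both $\mathbb E(\beta_0-1)^2=a_0-1$ and $b_0/\gamma^2$ are small. By Chebyshev's inequality, the event
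$$\Omega=\mathcal G\cap\big\{\langle t^0,\tau\rangle\ge\gamma m/4,\ \ \beta_0\ge1/2,\ \ \|x_0\|\le\gamma/16\big\}$$
has probability at least $0.99$. On $\Omega$, (8) gives
$$\mu^{-K}\langle\bar\tau,t^K\rangle\ge\frac{\gamma m}{8\|\tau\|}-\frac{\gamma\sqrt m}{16}\ge\frac{\gamma m}{16\|\tau\|}.$$
Set $\alpha=\|\tau\|/\langle\bar\tau,t^K\rangle$ on $\Omega$, and $\alpha=1$ elsewhere. On $\Omega$ we have $0<\alpha\mu^K\le16\|\tau\|^2/(\gamma m)$, and $\alpha t^K-\tau$ is the projection of $\alpha t^K$ onto $\tau^\perp$.

**Step 5: the error.** For a unit vector $w\in\mathbb R^3$, now take $z_K$ to be the projection of $D_{ij}^*w$ onto $\tau^\perp$. Then $a_K=0$ and $b_K\le R_{ij}$. By Step 3, $\mathbb E\|z_0\|^2\le C\nu\gamma^{-2}R_{ij}$. On $\Omega$,
$$\langle w,\alpha t^K_{ij}-\tau_{ij}\rangle=\alpha\mu^K\langle z_0,t^0\rangle.$$
Its second moment on $\Omega$ is therefore at most
$$\frac{256\|\tau\|^4}{\gamma^2m^2}\cdot m\cdot\frac{C\sigma^2R_{ij}}{\gamma^2\|\tau\|^2}\le C\gamma^{-4}\sigma^2R_{ij}.$$
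Summing over an orthonormal basis of vectors $w$ proves (4). ∎

## Appendix B: Proof of Theorem 2

The stated law has mean squared sine at most $\sigma^2$. The Kullback–Leibler divergence between the laws centered at $u$ and $u'$ is at most $2\sigma^{-2}(1-\langle u,u'\rangle)=|u-u'|^2/\sigma^2$.

We may assume $\tau_{ij}\ne0$. Choose a unit vector $w\perp\tau_{ij}$ and set
$$\tau'=\tau+h,\qquad h=\frac{\lambda\sigma}{8\sqrt{R_{ij}}}D_{ij}^*w.$$
Then $\|h\|=\lambda\sigma/8$ and $|h_e|\le\sqrt\rho\,\|h\|$. Also $h_{ij}=dw$, where $d=\lambda\sigma\sqrt{R_{ij}}/8$. Each direction moves by at most $2|h_e|/\lambda$, so the total divergence is at most $1/8$. By Pinsker's inequality, the total variation distance is at most $1/4$.

Let $r=\min\{d,|\tau_{ij}|\}/4$. Suppose that $|y-\tau_{ij}|<r$ and $|\beta y-\tau'_{ij}|<r$ for some vector $y$ and some $\beta>0$. The components along $\tau_{ij}$ give $\beta<5/3$. The components along $w$ then give $3r\le d-r<5r/3$, a contradiction. So the events of having error less than $r$ for $\tau$ and for $\tau'$ are disjoint. One of them has probability at most $5/8$ under its own configuration. ∎

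**Adversarial outliers.** Under the same noise, stretch the first coordinate of a survey by the factor $1+c\varepsilon\sigma$. The law on each edge changes by at most $\varepsilon/2$ in total variation. Using maximal couplings, an adversary can turn the data of one scene into data of the other by altering each edge independently with probability at most $\varepsilon/2$. If $\varepsilon N\ge C\log n$, then with high probability at most a fraction $\varepsilon$ of the edges at each camera is altered. The two scenes differ by order $\varepsilon\sigma L$ after any translation and scaling.

## Appendix C: Proof of Theorem 3

Here $\lesssim$ hides constants depending on $\Lambda$ and $c_0$. We use Korn's inequality [22] in the following form. For a square $Z\subset\mathbb R^2$ and $\varphi\in H^1(Z;\mathbb R^2)$, there is a constant antisymmetric matrix $W$ such that
$$\int_Z|\nabla\varphi-W|^2\le C\int_Z|\nabla\varphi+\nabla\varphi^\top|^2.$$
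By scaling, $C$ does not depend on the square. We apply it after a quarter turn, which is the classical correspondence between parallel redrawings and infinitesimal motions in the plane [23].

**Lemma 2.** *In a survey, every $h$ satisfies*
$$\min_\beta\|h-\beta\tau\|^2\lesssim\mathcal E:=\sum_e|P_eh_e|^2.$$

*Proof.* Index the $5\times5$ blocks of cells by $z\in\{1,\dots,L-4\}^2$, and identify $z$ with $(z,0)\in\mathbb R^3$. Let $\mathcal E_z$ be the contribution to $\mathcal E$ of the edges inside block $z$.

*Single blocks.* We claim that there is a map $f_z(x)=\beta_zx+w_z$ with
$$\sum_{i\in\text{block }z}|h_i-f_z(\tau_i)|^2\lesssim\mathcal E_z/N. \tag{12}$$
Choose a uniformly random camera from each corner cell, and call these cameras $1,2,3,4$. They are pairwise adjacent. Any three of them, $a,b,d$, span a triangle with bounded sides and area at least $4$. Hence, for all $x,g\in\mathbb R^3$,
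$$|g|\lesssim|\tau_{ab}\times g|+|\tau_{ad}\times g|\lesssim\sum_{j\in\{a,b,d\}}|(x-\tau_j)\times g|. \tag{13}$$
Choose $f_z$ so that $g_i=h_i-f_z(\tau_i)$ satisfies $g_1=0$ and $|g_2|=|P_{12}h_{12}|$. On every edge $ij$,
$$|\tau_{ij}\times g_i|\lesssim|P_{ij}h_{ij}|+|g_j|.$$
Apply (13) to cameras $1,2,3$ with $x=\tau_3$, and to cameras $1,2,4$ with $x=\tau_4$. This bounds $g_3$ and $g_4$ by the residuals $|P_eh_e|$ on edges between corner cameras.

Every camera $i$ in the block is adjacent to at least three corner cameras. So (13) bounds $g_i$ by those residuals together with the residuals on its own edges to the corners. Now square, sum over $i$, and average over the choice of corners. A given camera is chosen with probability at most $1/N$, and a given pair with probability at most $1/N^2$. This proves (12).

*Neighboring blocks.* Neighboring blocks $z,z'$ share two cells at Euclidean distance at least $3$. By (12), each of these cells contains a camera at which $|f_z-f_{z'}|^2\lesssim(\mathcal E_z+\mathcal E_{z'})/N^2$. Therefore
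$$|\beta_z-\beta_{z'}|^2+|f_z(x)-f_{z'}(x)|^2\lesssim(\mathcal E_z+\mathcal E_{z'})/N^2\quad\text{when }|x-z|\lesssim1. \tag{14}$$

*The global scale.* Let $\varphi$ be the horizontal part of $z\mapsto f_z(z)$, interpolated linearly after cutting each unit square of $[1,L-4]^2$ into two triangles. By (14), on a unit square with corner $z$, the quantity $|\nabla\varphi-\beta_zI|^2$ is at most a constant times $N^{-2}\sum_{z'}\mathcal E_{z'}$, where $z'$ runs over its four corners.

Let $J$ be rotation by a right angle. Since $\beta_zJ$ is antisymmetric, Korn's inequality applied to $J\varphi$ gives a number $\beta$ with
$$\sum_z|\beta_z-\beta|^2\lesssim\mathcal E/N^2. \tag{15}$$

For an edge $ij$, choose blocks $z\ni i$ and $z'\ni j$. Then
$$h_{ij}-\beta\tau_{ij}=(h_i-f_z(\tau_i))-(h_j-f_{z'}(\tau_j))+(f_z-f_{z'})(\tau_j)+(\beta_z-\beta)\tau_{ij}.$$
The two blocks are joined by a chain of neighboring blocks of bounded length. Each camera meets $O(N)$ edges, and each block meets $O(N^2)$. Squaring and summing, (12), (14) and (15) prove the lemma. ∎

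**Lemma 3.** *In a survey, $R_{ij}\lesssim1/N+(\log L)/N^2$ for all $i,j$.*

*Proof.* Join two cells when their distance is $2$, $3$ or $4$. Cells that share a side have a common neighbor in this graph. Resistances in the $L\times L$ grid are $O(\log L)$ [24], so any two cells are joined by a unit flow of energy $O(\log L)$. Spread the flow between each pair of cells evenly over the edges between them, of which there are at least $N^2$. Connect $i$ and $j$ evenly to the cameras of a cell at distance $2$, at energy at most $1/N$ each. Effective resistance is the least energy of a unit flow, and the bound follows. ∎

*Part (a).* The edges required by the definition of a survey have length at least $1$, and they form a constant fraction of all edges. After rescaling by a constant, this gives (3), and Lemma 2 gives (2), both with constant $\gamma$. Since $N\ge\log L$, Lemma 3 gives $R_{ij}\lesssim1/N$. Theorem 1 now applies.

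*Part (b).* Split the edges at random into $\lceil C\log n\rceil$ groups. By subsampling and Chernoff's bound, with probability at least $1-1/(2n)$ every group satisfies the hypotheses of Theorem 1, with all resistances $O(\log n/N)$. Condition on such a split. The runs are then independent.

Center $\tau$ and put $r=\sigma\sqrt{\log n/N}$. For one run let $x=\alpha\hat t$. Averaging (4) over $j$ gives $\mathbb E[\mathbf 1_\Omega|x_i-\tau_i|^2]\lesssim r^2$. So, for fixed $i$, with probability at least $0.9$,
$$|x_i-\tau_i|\lesssim r,\qquad\|x-\tau\|_F\lesssim r\sqrt n,$$
where $\|x\|_F^2=\sum_i|x_i|^2$. Since $\|\tau\|_F\gtrsim L\sqrt n$ and $|\tau_i|\lesssim L$, these imply
$$\Big|\,\|\tau\|_F\frac{\hat t_i}{\|\hat t\|_F}-\tau_i\Big|\lesssim r.$$
Return the coordinatewise median of the normalized outputs $\hat t/\|\hat t\|_F$. Hoeffding's inequality and a union bound over $i$ finish the proof. ∎

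## Appendix D: Proof of Theorem 4

Replace $\delta$ by $\max\{\delta,n^{-10}\}$. Put $\gamma'=\gamma^2/2$ and $\epsilon=c_1\gamma'^2$. If $\delta>\epsilon/2$, Theorem 1 with $\sigma=1$ already gives the claim. Otherwise set
$$r_0=\epsilon,\qquad r_{j+1}=\max\{2\delta,r_j^2\}.$$
Then $r_S=2\delta$ for some $S=O(\log\log n)$.

Put each edge into a final group with probability $1/2$. Distribute the other edges uniformly among $S+1$ stages, each with $\lceil C\log n\rceil$ groups. In model (A), $\omega_e=\omega$ is constant, and $\omega\ge\gamma$ by (3). By subsampling and the lower bound on edge lengths, with high probability every group is $\gamma'$-rigid, both for the original weights $\kappa_e$ and for the weights $\omega$. Its resistances are $O(\log^2n)R_{ij}$, and are at most $4R_{ij}$ for the final group. Condition on such a split.

Suppose that $2\delta\le r\le\epsilon$, and that earlier stages have produced unit vectors with $|w_e-u_e|\le r/2$ for all $e$. Condition on those stages and consider (6) on a fresh edge. Every inlier has $\phi_e=1$, and outliers contribute zero to $\mathbb E[\phi_e(v_e)v_e]$. Hence
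$$\mathbb EM_ex=\omega\,w_e\times(x\times u_e),$$
so (7) holds with $s=0$ and $\kappa_e=\omega$. An outlier lies in the support of $\phi_e$ with probability $r^2$, and is then within $3r$ of $u_e$. Thus $\mathbb E|M_eu_e|^2\le\delta^2+9r^4$, and Theorem 1 applies with $\sigma=\delta+3r^2$.

A run with noise parameter $\sigma$ estimates any fixed $u_e$ to within $C\gamma^{-C}\sigma\sqrt\rho\log n$ with probability at least $0.9$. By the hypothesis on $\rho$, the normalized median of a stage is within $\epsilon\sigma/8$ of every $u_e$, with probability at least $1-n^{-2}$.

The ungated stage thus has error at most $r_0/2$. A stage with gate $r_j$ has $\sigma\le4r_{j+1}$, so its error is at most $r_{j+1}/2$. By induction, the final run can use $r=2\delta$. It then has $\sigma=O(\delta)$, and Theorem 1 gives the stated bound.

If the inliers are exact, the last $w_e$ are within $n^{-10}$ of $u_e$. With high probability no outlier is within $2n^{-10}$ of $u_e$, so the test $|v_e-w_e|\le n^{-10}$ selects exactly the inliers. They form a random subgraph with sampling rate $1-q=\omega\ge\gamma$. By subsampling, this subgraph is connected and satisfies (2) with high probability, so it determines $\tau$. ∎

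## Appendix E: Proof of Theorem 5

Fix a small $\theta>0$, put $\delta_0=\theta$, and take $C$ so large that $\sqrt{\log n/N}\le\theta$ and $1/L\le\theta$. Implied constants depend on the noise parameters, but not on $\theta$. Each part uses fewer than ten probabilistic estimates, and each of these holds with probability at least $0.99$. We have $n=L^2N$, $m\asymp L^2N^2$ and $\rho\lesssim1/N$.

Let $a:Y\to\mathbb R^3$ be bounded and odd, and put $\ell(x)=\sum_e\langle a(\tau_e),x_e\rangle$. The coefficient of $x_i$ in $\ell$ is $\sum_{j\sim i}a(\tau_{ij})$. Since $Y=-Y$, it vanishes except at the $O(LN)$ cameras near the border. Hence
$$|\ell(x)|\lesssim LN^2\max_i|x_i|. \tag{16}$$

### E.1 ShapeFit

Let $d_e=P_{v_e^\perp}u_e/|P_{v_e^\perp}u_e|$. Then $F(x)\ge\sum_e\langle d_e,x_e\rangle$ for all $x$. By symmetry $\mathbb Ed_e=f_eu_e$, where $f_e=\mathbb E|v_e\times u_e|$.

**Two uniform estimates.** For $\xi_e=d_e-\mathbb Ed_e$ and for $\xi_e=v_e-\mathbb Ev_e$, we claim that all $x$ satisfy
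$$\Big|\sum_e\langle\xi_e,x_e\rangle\Big|\lesssim\theta\sum_e|x_e|,\qquad\sum_e|x_e|\lesssim F(x). \tag{17}$$
It suffices to treat the edges between one pair of cells. Index their cameras by $i$ and $j$, and let $\bar x$ be the mean of the $x_j$.

By Hoeffding's inequality, all row and column sums of $(\xi_{ij})$ are $O(\theta N)$, simultaneously for all pairs of cells. Also
$$\sum_i|x_i-\bar x|+\sum_j|x_j-\bar x|\le\frac3N\sum_{ij}|x_{ij}|.$$
Together these give the first estimate.

For the second, take $i\ne i'$ and put $\mathbf n_j=v_{ij}\times v_{i'j}$. The observations have positive densities, so Hoeffding's inequality gives $\sum_j\mathbf n_j\mathbf n_j^\top\succeq cNI$ for all such pairs. As in the triangles inequality of [2],
$$cN|x_{ii'}|\le\sum_j|\langle\mathbf n_j,x_{ii'}\rangle|\le\sum_j\big(|P_{v_{ij}^\perp}x_{ij}|+|P_{v_{i'j}^\perp}x_{i'j}|\big).$$
Sum over $i,i'$, and do the same in the other cell. If $y$ is the mean of the $x_{ij}$, this gives
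$$\sum_{ij}|x_{ij}-y|\lesssim\sum_{ij}|P_{v_{ij}^\perp}x_{ij}|.$$
Hoeffding's inequality also gives $\sum_{ij}P_{v_{ij}^\perp}\succeq cN^2I$. Hence $N^2|y|\lesssim\sum_{ij}|P_{v_{ij}^\perp}y|$, which obeys the same bound by the triangle inequality. This proves (17).

**A better configuration than the truth.** Let $\lambda=\sum f_e|\tau_e|\big/\sum\omega_e|\tau_e|$, so that $\mathbb E[F(\tau)-\lambda\Gamma(\tau)]=0$. Uniform outliers strictly increase the ratio $f_e/\omega_e$. Therefore $f_e-\lambda\omega_e\le-c$ on all edges that are not parallel to the first axis.

Let $\tau^\varepsilon$ be $\tau$ with its second coordinate multiplied by $1+\varepsilon$. There are finitely many edge types, so dominated convergence gives
$$\mathbb E[F(\tau^\varepsilon)-\lambda\Gamma(\tau^\varepsilon)]=\varepsilon\sum_e(f_e-\lambda\omega_e)\frac{(\tau_e)_2^2}{|\tau_e|}+o(\varepsilon)\,m\le-c\varepsilon m$$
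for a small fixed $\varepsilon$. By Chebyshev's inequality, $\Gamma(\tau^\varepsilon)\asymp m$ and $F(\tau^\varepsilon)/\Gamma(\tau^\varepsilon)\le\lambda-c$. So the optimal value of ShapeFit is at most $\lambda-c$.

**Drift.** Scale a minimizer $t$ so that $\Gamma(t)=m$. Then $F(t)\le(\lambda-c)m$, and $\sum|t_e|\lesssim m$ by (17). Define
$$\ell_1(x)=\sum_e(f_e-\lambda\omega_e)\langle u_e,x_e\rangle,\qquad\ell_2(x)=\sum_e\omega_e\langle u_e,x_e\rangle.$$
Both have the form required in (16). For small $\theta$, (17) gives $\ell_1(t)\le-cm$ and $\ell_2(t)\le2m$. On the other hand, $\ell_1(\tau)=0$ and $\ell_2(\tau)\ge cm$.

For $x=\alpha t+w-\tau$ with $\alpha>0$, we get $\ell_1(x)\le-c\alpha m$ and $\ell_2(x)\le(2\alpha-c)m$. One of these has absolute value $\gtrsim m$. By (16), $\max_i|x_i|\gtrsim L$. ∎

### E.2 Maximum likelihood

Suppose a positive multiple of the stationary point has all edge errors at most $\theta$. Stationarity is invariant under scaling. After a further rescaling by $1+O(\theta)$, we may write it as $t=\tau+h$ with $h\perp\tau$ and $|h_e|\lesssim\theta$.

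**Expansion.** Write $v_e=\omega u_e+\xi_e$. The vector $P_e\xi_e$ has covariance $\chi P_e$ for a constant $\chi>0$, and is uncorrelated with $\langle\xi_e,u_e\rangle$. Let $U(x)=x/|x|$, with derivatives taken at $\tau_e$. Dropping edge subscripts,
$$U'=\frac P{|\tau|},\qquad U''[\psi,h]=-\frac{\langle u,\psi\rangle Ph+\langle u,h\rangle P\psi+\langle P\psi,Ph\rangle u}{|\tau|^2}.$$
Differentiating $|U|^2=1$ three times gives
$$\langle u,U'''[\psi,h,h]\rangle=-\langle U'\psi,U''[h,h]\rangle-2\langle U'h,U''[\psi,h]\rangle.$$
Taylor expansion of the stationarity condition in any direction $\psi$ now yields
$$\begin{aligned}\omega\sum\langle U'\psi,U'h\rangle={}&\sum\langle\xi,U'\psi\rangle+B_\psi(h)\\&+\tfrac12\sum\langle\xi,U'''[\psi,h,h]\rangle+O\Big(\sum|\psi||h|^3\Big),\end{aligned} \tag{18}$$
where all sums are over edges and
$$B_\psi(h)=\sum\langle\xi-\omega U'h,U''[\psi,h]\rangle-\frac\omega2\sum\langle U'\psi,U''[h,h]\rangle .$$
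By Lemma 1, the bilinear form $\sum\langle\xi,U''[\cdot,\cdot]\rangle$ has norm $O(\theta)$. Consequently, for all $\psi$,
$$\omega\sum\langle U'\psi,U'h\rangle=\sum\langle\xi,U'\psi\rangle+O(\theta\|\psi\|\|h\|). \tag{19}$$

**The first-order error.** Let $V$ be the space of configurations with mean zero in every cell. It is orthogonal to the configurations that are constant on cells, including $\tau$. This holds both for $\langle\cdot,\cdot\rangle$ and for the form $\sum\langle U'\cdot,U'\cdot\rangle$. For $x\in V$,
$$\sum_e|U'x_e|^2=N\sum_i\langle x_i,A_{z(i)}x_i\rangle,\qquad A_z=\sum_y\frac{P_{y^\perp}}{|y|^2}.$$
Here $z(i)$ is the cell of $i$, and $y$ runs over the elements of $Y$ for which $z+y$ is a cell. The matrices $A_z$ are uniformly positive definite. Away from the border they equal a diagonal matrix $A$ with $A_{22}-A_{11}=2/25$.

Let $g$ minimize $\sum_e|P_e\xi_e-\omega U'g_e|^2$ over $V$. This is linear least squares with isotropic noise, and it has three consequences.

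- The residuals $\xi_e-\omega U'g_e$ are uncorrelated with $g$.
- We have $\operatorname{Cov}(g_i)=\chi\omega^{-2}N^{-1}(1-1/N)A_{z(i)}^{-1}$, and values of $g$ in different cells are uncorrelated.
- The vector $\omega NA_{z(i)}g_i$ equals $\sum_{j\sim i}U'\xi_{ij}$ minus its cell average. So $g_i$ depends only on the edges meeting its cell, and $\mathbb E|g_i|^4\lesssim N^{-2}$.

By Markov's inequality, $\|g\|\lesssim\sqrt n$.

Let $\bar\psi$ be obtained from $\psi$ by averaging within cells. The normal equations give
$$\omega\sum\langle U'\psi,U'g\rangle=\sum\langle\xi,U'\psi\rangle-\sum\langle\xi,U'\bar\psi\rangle.$$
The sum of the $\xi_e$ between two cells has second moment $O(N^2)$, and there are $O(L^2)$ adjacent pairs of cells. Markov's inequality and Cauchy–Schwarz therefore bound the last term by $O(L)\|\psi\|=O(\theta\sqrt n)\|\psi\|$, for all $\psi$. Subtract from (19), take $\psi=h-g\perp\tau$, and apply Lemma 2. For small $\theta$ this gives
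$$\|h-g\|\lesssim\theta\sqrt n,\qquad\|h\|\lesssim\sqrt n. \tag{20}$$

**The bias.** Now fix $\psi_i=A^{-1}\tau_i$, so that $|\psi_e|\lesssim1$. In (18), the first term on the right is $O(\sqrt m)=O(\theta n)$ by Chebyshev's inequality. The last two terms are $O(\theta n)$, by Lemma 1, (20) and $|h_e|\lesssim\theta$.

The functional $x\mapsto\sum\langle\xi,U''[\psi,x]\rangle$ has expected squared norm $O(\sum_eR_e)=O(n)$. Together with (20), this gives $B_\psi(h)=B_\psi(g)+O(\theta n)$.

The first sum in $B_\psi(g)$ has mean zero, because the residuals are uncorrelated with $g$. For an edge away from the border, the remaining contribution has mean
$$\omega\,\frac{\mathbb E[\langle P_e\psi_e,g_e\rangle\langle u_e,g_e\rangle]}{|\tau_e|^3}=\frac{2\chi(1-1/N)}{\omega N}\cdot\frac{|P_eA^{-1}u_e|^2}{|\tau_e|^2}.$$
This is nonnegative. Since $A_{11}\neq A_{22}$, it is at least $c/N$ on edges with displacement $\pm(2,2)$. Edges near the border contribute $O(LN)$ in total. Thus $\mathbb EB_\psi(g)\ge cn$.

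To bound the variance, group the terms of $B_\psi(g)$ by pairs of cells. In each group, the part that is quadratic in $g$ has $N^2$ terms of $L^2$-norm $O(1/N)$. After summing $\xi_{ij}$ along rows and columns, the other part has $2N$ terms of $L^2$-norm $O(1)$. So each group has second moment $O(N^2)$. Groups that are more than a fixed distance apart are independent. The standard deviation of $B_\psi(g)$ is therefore $O(LN)=O(\theta n)$.

**Drift.** For small $\theta$, we conclude that
$$\ell(x)=\sum_e\langle U'\psi_e,U'x_e\rangle$$
satisfies $\ell(t)=\ell(h)\ge cn$. This functional vanishes on $\tau$, and has the form required in (16) with $a(y)=P_{y^\perp}A^{-1}y/|y|^2$.

For $\alpha\ge1/2$, (16) gives
$$\max_i|\alpha t_i+w-\tau_i|\gtrsim\frac n{LN^2}=\frac LN.$$
For $\alpha<1/2$, every edge of $\alpha t$ has at most three quarters of its true length. A straight path of edges across the scene then gives an error $\gtrsim L$. Hence $\Delta(t)\gtrsim L/N$. ∎
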